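# WALD'S IDENTITY GIVES A SHORT PROOF OF REPEATED EFFECT REVERSALS UNDER OPTIMAL STOPPING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the outcome labels of a randomized study are bought one language model call at a time, the best stopping rule depends on the price of a call. A recent theorem shows that, in a suitable fixed population, a falling price flips the sign of the reported treatment effect any prescribed number of times while accuracy strictly improves. We give a short proof without dynamic programming. Wald's identity writes the objective of an arbitrary policy as a constant minus three losses, and one rule minimizes all three at once. The reversals then follow from the interlacing of two sequences of prices. The argument gives uniqueness among all randomized policies that may depend on treatment, the exact price intervals and effects, and a population in closed form. The same identity carries the result to one finite call cap and to nearly optimal policies.

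## 1 INTRODUCTION

Suppose a firm randomizes a discount and has a language model judge whether each customer's review is favorable. The model may be asked repeatedly, and the firm stops when further answers are no longer worth their price. Anonymous (2026, Theorem 3.1) proves that cheaper calls can then make the labels steadily more accurate while the estimated effect of the discount changes sign again and again. We give a simpler proof of that theorem.

The original proof has three stages. It verifies a Bellman equation for a sequential test between two noisy record types. It then telescopes that equation along the one history on which a third type remains possible. Finally, it chooses the population through several families of inequalities.

We avoid the value function altogether. On noisy records, both accuracy and expected cost are averages of functions of the count at release. The best count is therefore the maximizer of an explicit sequence. This device is classical in sequential testing (Wald, 1945; Lerche, 1986; Beibel & Lerche, 1997). The observation here is that it also handles the third type, whose only contribution is a charge for the length of the initial run. Optimality and uniqueness in the whole population come from one identity.

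Section 2 sets out the model and this reduction, and Section 3 states the theorem and its finite cap version. Appendix A discusses earlier work. Appendix B contains the entire proof of the theorem, and Appendix C treats the cap. No result of Anonymous (2026) is assumed.

## 2 A FIXED POPULATION AND THE VALUE OF A TERMINAL COUNT

**The population.** We use the model of Anonymous (2026). Let $0<q<p<1/2$ and $0<s<1/2$, and put

$$t=1-s,\qquad \eta=t-s,\qquad \rho=p-q,\qquad \delta=1-2p.$$

The observed treatment $D$ is a fair coin. A control record has one of four hidden types, which determines its truth $X$. Given the type, its reports $R_1,R_2,\dots$ are independent with the following law.

| type | $X$ | mass | $\Pr(A)$ | $\Pr(B)$ | $\Pr(C)$ |
|---|---|---|---|---|---|
| pure $A$ | 0 | $1-p-q$ | 1 | 0 | 0 |
| noisy | 0 | $q$ | 0 | $t$ | $s$ |
| noisy | 1 | $q$ | 0 | $s$ | $t$ |
| pure $C$ | 1 | $\rho$ | 0 | 0 | 1 |

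Report $C$ means one and the other reports mean zero. The treatment arm is the mirror image, with truths and meanings complemented. Thus the true effect is $\delta>0$, and on every record each report is correct with probability at least $1-s$.

**Policies.** The label $G_n$ is the more probable value of $X$ given $D,R_1,\dots,R_n$, with $G_n=G_{n-1}$ at a tie. Let $U$ be an independent seed carrying all randomization. A policy is a stopping time $\tau\ge1$ of the filtration $\sigma(D,U,R_1,\dots,R_n)$ with $\mathbb E\tau<\infty$. Its objective at price $c>0$ and its reported effect are

$$J_c(\tau)=\Pr(G_\tau=X)-c\,\mathbb E(\tau-1),\qquad \Delta_\tau=\mathbb E[G_\tau\mid D=1]-\mathbb E[G_\tau\mid D=0].$$

A policy is *uniquely optimal* if it maximizes $J_c$ and every maximizer equals it almost surely. This is uniqueness up to unreachable histories.

Let $k_n$ be the number of $C$ reports minus the number of $B$ reports among the first $n$. For $1\le h\le m$, the policy $\tau_{m,h}$ stops, in either arm, as soon as

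$$\text{the history is }A,\qquad\text{or the history is }C^h,\qquad\text{or }|k_n|=m. \tag{1}$$

We call $m$ the boundary and $h$ the cutoff. Any $2m$ consecutive $C$ reports stop this policy, so it has a geometric tail and a finite mean. The policy $\tau_{1,1}$ releases the first label.

**Two sequences determine the optimum.** Define

$$a_j=t^j+s^j,\qquad z_j=\frac{t^j-s^j}{t^j+s^j}=\tanh\Big(\frac j2\log\frac ts\Big),\qquad \phi_c(j)=z_j\Big(1-\frac{2cj}{\eta}\Big).$$

**Proposition 2.1 (Reduction to two scalar problems).** *Suppose $\phi_c$ has a unique maximizer $m$ on $\{0,1,2,\dots\}$, and $m\ge1$. Put*

$$g(j)=\phi_c(m)-\phi_c(j),\qquad F(j)=\frac{qa_j}{2}\,g(j)+c\rho j.$$

*If $F$ has a unique minimizer $h$ on $\{1,\dots,m\}$, then $\tau=\tau_{m,h}$ is uniquely optimal at price $c$, and*

$$\Pr(G_\tau=X)=1-q+q\Big\{\frac{a_h}{2}z_h+\Big(1-\frac{a_h}{2}\Big)z_m\Big\},\qquad \Delta_\tau=\delta-qa_h\Big(1-\frac{z_h}{z_m}\Big). \tag{2}$$

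The function $g$ measures the loss from releasing a noisy record at the wrong count. The function $F$ adds this loss on the history $C^j$ to the price of $j$ calls on every pure $C$ record. When $h<m$, one side of the test is cut short and the effect falls below $\delta$. Appendix B.1 gives the proof.

## 3 SIGN CYCLES FROM TWO INTERLACING PRICE SEQUENCES

For $j\ge0$, let $d_j=z_{j+1}-z_j$ and $w_j=qa_jd_j$, and define positive prices $c_j$ and $\beta_j$ by

$$\frac1{c_j}=\frac2\eta\Big(j+1+\frac{z_j}{d_j}\Big),\qquad \frac1{\beta_j}=\frac1{c_j}+\frac{2\rho}{w_j}. \tag{3}$$

**Theorem 3.1 (Any number of sign cycles in an explicit population).** *Fix $s\in(0,1/2)$ and an integer $N\ge1$. Let $0<q<p<1/2$ satisfy*

$$\max\{\rho,\delta\}\le 2q\eta s^N. \tag{4}$$

*One such population is $p=(1-\varepsilon)/2$, $q=(1-3\varepsilon)/2$ with $\varepsilon=\eta s^N/2$. Then*

$$c_1>\beta_1>c_2>\beta_2>\dots>c_N>\beta_N>c_{N+1}>0, \tag{5}$$

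*and the following holds for $j=1,\dots,N$.*

| price | uniquely optimal policy | effect |
|---|---|---|
| $c>c_1$ | $\tau_{1,1}$ | $\delta>0$ |
| $\beta_j<c<c_j$ | $\tau_{j+1,j}$ | $\delta-w_j/z_{j+1}<0$ |
| $c_{j+1}<c<\beta_j$ | $\tau_{j+1,j+1}$ | $\delta>0$ |

*Take one price from each of these $2N+1$ intervals, in decreasing order. The optimal effects alternate in sign, the first and last are positive, and the optimal accuracies strictly increase.*

Only the price varies along this sequence. The statement contains Theorem 3.1 of Anonymous (2026) and its detailed form, Theorem C.2, where $\beta_j$ is written $b_{j+1}$. The boundary advances at $c_j$, the cutoff catches up at $\beta_j$, and the sign is wrong in between.

The bound on $\delta$ in (4) is used only to make the middle row negative. For example, the population $(p,q,s)=(.49,.489,.40)$ of Anonymous (2026) satisfies the bound on $\rho$ with $N=3$. The middle row gives effects of about $-.2147$, $-.0541$ and $-.0060$ against a true effect of $.02$, which recovers the six sign changes reported there.

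### 3.1 A common cap and nearly optimal policies

**Corollary 3.2 (The cycles survive a finite cap).** *Select $2N+1$ prices as in Theorem 3.1, with the first in $(c_1,c_0)$. There are a finite $T$ and a tolerance $r_0>0$ with the following property. At each selected price, take any policy $\tau\le T$ whose objective is within $r_0$ of the best among policies bounded by $T$. These policies have the effect signs of Theorem 3.1 and strictly increasing accuracies.*

This gives Corollary 3.2 of Anonymous (2026). The proof is in Appendix C.

**Scope.** Condition (4) is sufficient and is not claimed to be necessary. We make no assertion at the threshold prices themselves. The budget frontier, calibration bands, repair procedure and first revision representation of Anonymous (2026) are separate results that we do not revisit.

## A RELATED WORK

The model, the cycle theorem, the policies $\tau_{m,h}$, the threshold prices and the formulas (2) are due to Anonymous (2026), whose Appendix G is the only earlier proof we know. Our $F$ is $q$ times the cutoff objective obtained there from the Bellman equation. That proof uses optional sampling to evaluate threshold rules and then verifies their optimality separately. We apply the same sampling identity to every policy, which makes the verification unnecessary. Inequality (10) below also shows that interlacing alone excludes all smaller cutoffs, so the constraints $E_m$ of that proof can be dropped. Our martingale evaluation of the effect and the truncation step in Appendix C follow that paper.

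With only the two noisy types, the problem is the symmetric case of the optimality of the sequential probability ratio test (Wald & Wolfowitz, 1948). Pabbaraju et al. (2026) give an elementary proof of this case by truncating a policy and improving it through local changes on a lattice. Their theorem does not include the pure $C$ type, which causes the reversals. We use neither result.

Writing a Bayes risk as the expectation of a function of the stopped state, and then minimizing that function, is the generalized parking method (Lerche, 1986, Chapter II; Woodroofe et al., 1994; Beibel & Lerche, 1997). Our $\phi_c$ is a lattice counterpart of the function Lerche uses to test the sign of a Brownian drift. Bounding sample size through terminal evidence goes back to Wald (1945), and Balsubramani (2026) gives an exact account of the slack in that bound. Morris & Strack (2019) express sampling costs through the law of the terminal posterior. What we add is the decomposition (8) for the four type population and the short route from it to the cycles.

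## B PROOFS FOR THE SIGN CYCLES

The one outside tool is Wald's identity. Let $\xi_1,\xi_2,\dots$ be bounded, identically distributed and adapted to a filtration $(\mathcal G_n)$, with $\xi_n$ independent of $\mathcal G_{n-1}$. Then $\mathbb E\sum_{n\le\tau}\xi_n=\mathbb E\xi_1\,\mathbb E\tau$ for every stopping time $\tau$ of finite mean.

### B.1 One identity for every policy

*Proof of Proposition 2.1.* The objective is the average of two mirror image objectives, and a policy may be chosen separately in each arm. It therefore suffices to optimize in the control arm.

**Accuracy and cost.** Fix any policy $\tau$. Let $\Pr_\circ$ and $\mathbb E_\circ$ condition on the record being noisy, and put $Y=2X-1$ and $K=|k_\tau|$. The likelihood ratio of the two noisy types after $n$ reports is $(t/s)^{k_n}$, so

$$\mathbb E_\circ[Y\mid U,R_1,\dots,R_n]=z_{k_n}. \tag{6}$$

Splitting over the events $\{\tau=n\}$ gives the same formula at time $\tau$.

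The pure $C$ type adds weight to $X=1$ only on the histories $C^n$, where $k_n$ is already positive. Hence the label is one when $k_n>0$ and zero when $k_n<0$. Pure records are always labeled correctly. By (6), noisy records are labeled correctly with probability $\mathbb E_\circ(1+z_K)/2$, whichever label is used at ties.

Under $\Pr_\circ$, the steps of $Yk_n$ are independent of each other and of $(U,Y)$, and equal $+1$ with probability $t$ and $-1$ otherwise. Wald's identity and (6) give $\eta\,\mathbb E_\circ\tau=\mathbb E_\circ[Yk_\tau]=\mathbb E_\circ[k_\tau z_{k_\tau}]$. Since $z$ is odd and the noisy mass is $2q$,

$$\Pr(G_\tau=X)=1-q+q\,\mathbb E_\circ z_K,\qquad \mathbb E_\circ\tau=\mathbb E_\circ[Kz_K]/\eta. \tag{7}$$

**Three losses.** Let $H$ and $H_A$ be the times at which $\tau$ stops on the sequences $CCC\cdots$ and $AAA\cdots$. They depend only on $U$, and they have finite means because the pure types have positive mass. By (7),

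$$J_c(\tau)=1-q+c+q\,\mathbb E_\circ\phi_c(K)-c\rho\,\mathbb EH-c(1-p-q)\,\mathbb EH_A.$$

Let $\mathcal B$ be the event that a $B$ appears by time $\tau$. A noisy record avoids $\mathcal B$ exactly when its first $H$ reports are all $C$. Given $U$, this has probability $a_H/2$, and then $K=H$. Substituting $\phi_c=\phi_c(m)-g$ therefore gives

$$J_c(\tau)=\text{const}-\mathbb EF(H)-q\,\mathbb E_\circ[g(K)\mathbf 1_{\mathcal B}]-c(1-p-q)\,\mathbb EH_A, \tag{8}$$

where the constant does not depend on $\tau$.

**Optimality and uniqueness.** For $j>m$ we have $F(j)\ge c\rho j>F(m)$, so $h$ is the unique minimizer of $F$ over all positive integers. The three losses in (8) attain their lower bounds $F(h)$, $0$ and $c(1-p-q)$ exactly when, almost surely,

$$H=h,\qquad K=m\ \text{ on }\mathcal B,\qquad H_A=1.$$

The policy $\tau_{m,h}$ meets all three conditions. It is therefore optimal, and every optimal $\tau$ meets them too. Such a $\tau$ stops only at histories listed in (1), so $\tau\ge\tau_{m,h}$, with equality on pure records. On noisy records, both policies have $K=h$ on an event of probability $a_h/2$ and $K=m$ elsewhere. By (7) their mean durations agree, so $\tau=\tau_{m,h}$ almost surely. This law of $K$ also gives the accuracy in (2).

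**The effect.** Let $\tau=\tau_{m,h}$. By (6), $\mathbb E_\circ z_{k_\tau}=\mathbb E_\circ Y=0$. Since $\operatorname{sgn}k_\tau=z_{k_\tau}/z_m$ on $\mathcal B$,

$$\mathbb E_\circ\operatorname{sgn}k_\tau=\mathbb E_\circ\Big[\operatorname{sgn}k_\tau-\frac{z_{k_\tau}}{z_m}\Big]=\frac{a_h}{2}\Big(1-\frac{z_h}{z_m}\Big).$$

The mean label is $\mu=p+q\,\mathbb E_\circ\operatorname{sgn}k_\tau$ in control and $1-\mu$ in treatment. Their difference $1-2\mu$ is the effect in (2). □

### B.2 Reading off the cycles

*Proof of Theorem 3.1.* In the displayed population, $\rho=\delta=\varepsilon\le1/16$ and $q>1/4$. Thus $2q\eta s^N=4q\varepsilon>\varepsilon$, and (4) holds. Now take any population satisfying (4).

**Interlacing.** On $[0,\infty)$ the function $\tanh$ is increasing and concave, so $z_j/d_j$ increases with $j$. By (3), $1/c_{j+1}-1/c_j\ge2/\eta>2$ for all $j\ge0$. Direct subtraction gives $d_j=2\eta(st)^j/(a_ja_{j+1})$, and $a_{j+1}\le t^j(t+s)=t^j$. Hence

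$$w_j\ge2q\eta s^j\ge\max\{\rho,\delta\}\qquad(j\le N). \tag{9}$$

It follows that $0<1/\beta_j-1/c_j\le2$ for $j\le N$, which proves (5).

**The boundary.** Let $c_m<c<c_{m-1}$ with $1\le m\le N+1$. By (3),

$$\phi_c(j+1)-\phi_c(j)=d_j\,(1-c/c_j).$$

This is positive for $j<m$ and negative for $j\ge m$, so $m$ is the unique maximizer of $\phi_c$. If $m=1$, Proposition 2.1 makes $\tau_{1,1}$ uniquely optimal. It buys no additional calls, so it remains uniquely optimal at every higher price.

**The cutoff.** Let $m\ge2$ and $1\le j<m$. Since $a_{j+1}\le a_j$ and $g\ge0$,

$$F(j)-F(j+1)\ \ge\ \frac{qa_j}{2}\{g(j)-g(j+1)\}-c\rho\ =\ \frac{w_j}{2}\Big(1-\frac{c}{\beta_j}\Big). \tag{10}$$

For $j\le m-2$ the right side is positive, because $c<c_{m-1}<\beta_j$. For $j=m-1$ equality holds, because $g(m)=0$. The unique minimizer of $F$ is thus $m-1$ when $c>\beta_{m-1}$ and $m$ when $c<\beta_{m-1}$. Proposition 2.1 gives the policies in the table.

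**Signs and accuracy.** By (2), $\tau_{j,j}$ has effect $\delta$, and $\tau_{j+1,j}$ has effect $\delta-w_j/z_{j+1}$. The latter is negative by (9), since $0<z_{j+1}<1$. Also by (2), the accuracy of $\tau_{j,j}$ is $1-q+qz_j$, which strictly increases with $j$. The accuracy of $\tau_{j+1,j}$ lies strictly between those of $\tau_{j,j}$ and $\tau_{j+1,j+1}$, because $0<a_j/2<1$. □

## C PROOF OF THE FINITE CAP STATEMENT

We use one fact from gambler's ruin. A walk that steps up with probability $t$ and down with probability $s<t$ stays strictly above its starting point at all later times with probability $t(1-s/t)=\eta$.

*Proof of Corollary 3.2.* Fix a selected price $c$ with optimum $\tau^*=\tau_{m,h}$. We first show that there is a constant $M$ such that every policy satisfies

$$\Pr(\tau\ne\tau^*)\le M\{J_c(\tau^*)-J_c(\tau)\}. \tag{11}$$

It suffices to prove this in the control arm and then average over arms. The sequences $F$ and $g$ have unique minimizers and tend to infinity, so elsewhere they exceed their minima by a fixed positive amount. By (8), each of

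$$\Pr(H\ne h),\qquad \Pr(H_A\ne1),\qquad \Pr\nolimits_\circ(\mathcal B,\ K\ne m)$$

is at most a constant times the regret $J_c(\tau^*)-J_c(\tau)$. The first two probabilities cover all disagreements except those on noisy records with $H=h$.

On such a record, $\tau\ne\tau^*$ implies $\mathcal B$, since otherwise both policies stop at $C^h$. If $\tau<\tau^*$, then $K<m$. The event $\{H=h,\ \tau>\tau^*\}$ is known at time $\tau^*$, and on it $|k_{\tau^*}|=m$. Given the information at that time, (6) shows that $Y=\operatorname{sgn}k_{\tau^*}$ with probability at least $1/2$. In that case $Yk_n$ stays above $m$ at all later times with probability $\eta$, which forces $K>m$. Therefore

$$\Pr\nolimits_\circ(\mathcal B,\ K\ne m)\ \ge\ \frac\eta2\,\Pr\nolimits_\circ(H=h,\ \tau\ne\tau^*),$$

and (11) follows.

A best policy bounded by $T$ exists, since every such policy is a mixture of finitely many deterministic ones. Truncating $\tau^*$ at $T$ adds no calls and loses at most $\Pr(\tau^*>T)$ in accuracy. By (11), any policy within $r_0$ of the capped optimum therefore satisfies

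$$\Pr(\tau\ne\tau^*)\le M\{r_0+\Pr(\tau^*>T)\}.$$

Its accuracy differs from that of $\tau^*$ by at most this amount, and its effect by at most twice this amount. The bound tends to zero as $T\to\infty$ and $r_0\to0$. The signs and accuracy comparisons at the $2N+1$ prices are finitely many strict inequalities, so one $T$ and one $r_0>0$ preserve them all. □
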